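# Counting the Levels of a Mismeasured Endogenous Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable bounds that allow arbitrary misclassification take the true treatment to be binary, although it is never observed. I ask how many levels it must have. For an ordered instrument, discrete or continuous, let $L$ be the total variation length of the curve traced by the conditional distribution of the observables. The smallest number of levels consistent with the data is either $\lceil L\rceil+1$ or $\lceil L\rceil+2$, and both values occur for every $L>0$. The proof also determines the identified set for the average causal response up to a factor that cannot be improved. With multiple instruments the answer is different. When the analogue of $L$ is below one, the worst-case number of levels exceeds $\lceil\log_2(1/(1-L))\rceil$ by one or two. At $L=1$ it is unbounded, even if every increasing path of instrument values is consistent with a correctly measured binary treatment. A lower confidence bound for the number of levels is valid in finite samples.

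**Keywords:** Instrumental variable; Misclassification; Ordered treatment; Total variation distance; Coupling; Partial identification

## 1 Introduction

A survey may record whether a person went to college, while the variable that affects wages is the number of years she stayed. Once the recorded treatment is allowed to be wrong, its two categories are no longer evidence that the true treatment has two categories.

Ura (2018) bounds the local average treatment effect when a binary treatment is endogenous and arbitrarily misclassified. His key step is that the share of compliers is at least the total variation distance between the distributions of the observables at the two values of the instrument. In his model the measured treatment is just another variable that responds to the true treatment, and it can be dropped altogether. This raises a question that does not arise when the treatment is observed: what do the data say about the number of its levels? To my knowledge the question has not been studied.

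I keep Ura's exclusion restriction and monotonicity condition and let the true treatment take ordered values. With a binary instrument two levels always suffice, so I consider richer instruments.

First, take one ordered instrument, and let $L$ be the sum of the total variation distances between successive instrument values. Ura's argument shows that the average individual climbs at least $L$ steps, so at least $\lceil L\rceil+1$ levels are needed. The converse is the difficult direction. The number of levels limits every individual, whereas $L$ is an average, and the model that minimizes the average may move some individuals at every value of the instrument. I show that these moves can be redistributed across the population without changing any observable distribution. As a result, $\lceil L\rceil+2$ levels always suffice (Theorem 4). No condition on the outcome distribution or on the number of instrument values is needed.

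Second, the redistribution has a price, which matters for treatment effects. With $m+1$ levels and $L\le m-1$, the sharp upper bound on the average causal response lies between $1-1/m$ times and one times the ratio of the intent-to-treat effect to $L$. Neither constant can be improved (Theorem 5).

Third, with multiple instruments there is a threshold at $L=1$. Below it, $\lceil\log_2(1/(1-L))\rceil+2$ levels suffice, and this is optimal to within one level. At the threshold, two instruments can force any number of levels (Theorem 6). Even for a binary treatment, using two instruments jointly can halve the best upper bound obtainable from any increasing path of instrument values (Corollary 7).

Section 2 sets up the model and Section 3 gives the identification results. Section 4 treats inference, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Examples for treatments with an unknown number of levels

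In a study of schooling, the instrument may be distance to college and the measurement a self-reported degree. Distance can also move years of attendance that the report does not capture. Distance and tuition together form two instruments whose values are only partially ordered.

In a study of welfare programs, the instrument may be the generosity of eligibility rules and the measurement self-reported receipt. The true treatment could be receipt, or it could be months of receipt.

### 1.2 Literature review

The closest work after Ura (2018) is Tommasi and Zhang (2024), who extend the total variation bounds to discrete and multiple discrete instruments. Jiang and Ding (2020), Acerenza (2021), and Ban, Kédagni and Acerenza (2026) obtain bounds under other restrictions on misclassification. All of them take the true treatment to be binary.

Angrist and Imbens (1995) introduce the average causal response for an observed ordered treatment. Marshall (2016) and Andresen and Huber (2021) study the consequences of recoding it as binary. Kitagawa (2015), Kwon and Roth (2024), and Miranda (2026) derive testable implications when the treatment is observed, and Gunsilius (2021) shows that instrument validity is untestable for a continuous treatment. Theorem 4 says, to within one, how many latent levels remove all testable implications for given data.

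Mathematically, the problem is to couple a family of distributions so that every path has few jumps. Abedi, Li and Schultz (2022) construct couplings with minimal expected variation. Almost sure bounds are known in special cases. Wilson (2000) gives one for normal location families, and the polytope of Buchheim and Hügging (2023) covers two-valued observables. Lemma 3 applies to every ordered family.

The proofs borrow several ideas. Exchanging the tails of two paths is used for shortest paths by Aggarwal, Schieber and Tokuyama (1994). The construction for multiple instruments combines the classical decomposition of a function of bounded Arzelà variation with a truncated version of the shared rejection sampling in Kleinberg and Tardos (2002) and Angel and Spinka (2019). Example B adapts a standard set cover example.

## 2 Ordered treatment framework with mismeasurement

The researcher observes an instrument $Z$ and a vector $X$ with values in a Borel set $\mathbf X\subset\mathbb R^d$. The vector contains the outcome $Y$ and, if available, a measured treatment $T$ and any repeated measurements. The true treatment $T^*\in\{0,\dots,m\}$ is unobserved. In counterfactual notation,
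$$X=X_{T^*},\qquad T^*=T^*_Z .$$

The set $\mathbf Z$ of instrument values has a known order, with a least element $z_-$ and a greatest element $z_+\neq z_-$. The instrument is *ordered* if $\mathbf Z$ is a Borel subset of the real line. In Section 3.2, $\mathbf Z$ is instead a finite partially ordered set.

**Assumption 1.** (i) For each $t$, $Z$ is independent of $(X_t,(T^*_z)_{z\in\mathbf Z})$. (ii) $T^*_z\le T^*_{z'}$ whenever $z\le z'$.

For a binary instrument and $m=1$, this is Ura's model. The measurement error may have any size and any dependence on the outcome.

By (i), the distribution $P_z$ of $X$ given $Z=z$ is that of $X_{T^*_z}$. I treat the family $P=(P_z)_{z\in\mathbf Z}$ as known. A *representation of $P$ with $m+1$ levels* is a joint distribution of $X_0,\dots,X_m$ and a nondecreasing measurable process $(T^*_z)$ in $\{0,\dots,m\}$ such that $X_{T^*_z}\sim P_z$ for all $z$. Every model satisfying Assumption 1 gives a representation. Conversely, a representation together with an independent $Z$ satisfies Assumption 1 and generates the data.

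Let $M(P)$ be the smallest number of levels in a representation. Levels can always be added, so the identified set for the number of levels is $\{M(P),M(P)+1,\dots\}$.

Write $N=T^*_{z_+}-T^*_{z_-}$ for the number of steps an individual climbs. When $Y$ is integrable at $z_-$ and $z_+$ and $E[N]>0$, the average causal response between these values is
$$\theta=\frac{E[Y_{T^*_{z_+}}-Y_{T^*_{z_-}}]}{E[N]}=\frac{\mathrm{ITT}}{E[N]},\qquad \mathrm{ITT}=E[Y\mid Z=z_+]-E[Y\mid Z=z_-].$$
For $m=1$ it is the local average treatment effect. Let $\Theta_m(P)$ be the set of its values over representations with $m+1$ levels.

## 3 Identified set for the number of levels

Let $TV(Q,Q')=\sup_B|Q(B)-Q'(B)|$. For an ordered instrument, define
$$L=\sup_{z_0<\dots<z_J}\ \sum_{j=1}^J TV(P_{z_{j-1}},P_{z_j}). \tag{1}$$
The first lemma is Ura's inequality added up along the instrument.

**Lemma 2.** *Every representation with $m+1$ levels satisfies $L\le E[N]\le m$.*

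Thus no finite number of levels suffices if $L=\infty$. One level suffices if $L=0$. The next lemma is the main step for all other cases.

**Lemma 3.** *Suppose that the instrument is ordered and $0<L\le m-1$. Then $P$ has a representation with $m+1$ levels in which*
$$E[N]\le \frac{m}{m-1}\,L .$$

The proof pairs an individual who climbs too many steps with one who climbs too few, and exchanges their counterfactuals beyond some value of the instrument. The exchange preserves every $P_z$ and creates one additional step. It can be placed so that one of the pair ends with exactly $m$ steps, and that individual is never used again. She therefore absorbs $m-1$ steps net of the one created, and a population of mass one can absorb $m-1$.

**Theorem 4.** *Suppose that the instrument is ordered and $0<L<\infty$. Then*
$$\lceil L\rceil+1\le M(P)\le\lceil L\rceil+2 .$$
*For every $L>0$, each of the two values is attained by some $P$ with finite supports.*

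The model with $m+1$ levels is therefore refuted when $L>m$ and cannot be refuted when $L\le m-1$. Features of the data other than $L$ matter only when $m-1<L\le m$.

This singles out the binary model, for which the range is $0<L\le1$. Example A in Section 5 refutes a binary treatment with an arbitrarily weak instrument. In contrast, all data with $L\le1$ are consistent with a valid instrument and three levels. A rejection of the binary model in this range can always be explained by one overlooked level.

When $\mathbf X$ and $\mathbf Z$ are finite, a linear program of polynomial size decides between the two values. Its unknowns are the joint probabilities of $(X_{T^*_z},T^*_z)$ at each pair of adjacent instrument values. They must have consistent marginals, reproduce $P$, and vanish unless the level rises or both coordinates stay fixed. Any solution can be glued into a Markov chain, which gives a representation.

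### 3.1 Average causal response and the identified set

I state the result for $\mathrm{ITT}>0$. The negative case is symmetric.

**Theorem 5.** *Suppose that the instrument is ordered, $0<L\le m-1$, and $\mathrm{ITT}>0$. Then $\Theta_m(P)$ is an interval, and*
$$\left[\frac{\mathrm{ITT}}m,\ \Big(1-\frac1m\Big)\frac{\mathrm{ITT}}L\right]\subset\Theta_m(P)\subset\left[\frac{\mathrm{ITT}}m,\ \frac{\mathrm{ITT}}L\right].$$
*For every such $(m,L)$, the second inclusion is an equality for some $P$, and $1-1/m$ cannot be replaced by a larger constant.*

The outer interval is immediate from Lemma 2. The inner interval shows that a researcher who reports the outer one gives up at most a fraction $1/m$ of the upper bound.

### 3.2 Multiple instruments

Now let $\mathbf Z$ be a finite partially ordered set. The leading case is a grid with the coordinatewise order. There, Assumption 1 (ii) is the vector monotonicity of Goff (2024); see also Mogstad, Torgovitsky and Walters (2021).

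Let $f_z$ be the density of $P_z$ with respect to a finite measure $\mu$, and write $f_\pm=f_{z_\pm}$. Define
$$V(x)=\max_{z_-=z_0<\dots<z_J=z_+}\ \sum_{j=1}^J|f_{z_j}(x)-f_{z_{j-1}}(x)|,\qquad L=\frac12\int V\,d\mu. \tag{2}$$
Each $x$ chooses its own chain. For a totally ordered $\mathbf Z$, (2) agrees with (1). Lemma 2 continues to hold with this $L$. Its proof also shows that a binary treatment requires
$$V\le f_-+f_+\quad \mu\text{-a.e.} \tag{3}$$

**Theorem 6.** *For $\lambda\in(0,1)$, let $r(\lambda)=\lceil\log_2(1/(1-\lambda))\rceil$.*

*(i) If $0<L<1$, then $M(P)\le r(L)+2$. If (3) also holds, then $M(P)\le r(L)+1$.*

*(ii) For every $\lambda\in(0,1)$, there are data on a two-dimensional grid with $L=\lambda$ and $M(P)\ge r(\lambda)+1$. There are also data on such grids with $L=1$ and $M(P)$ arbitrarily large. In all these examples, the restriction to any chain is consistent with a correctly measured binary treatment.*

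The bound in (i) does not depend on the number of instruments or on their supports. At $L=1$ an ordered instrument forces at most three levels, while two instruments can force any number. For $L\le1/2$ the answer is exact.

**Corollary 7.** *Suppose that $0<L\le1/2$. Then $M(P)=2$ if (3) holds, and $M(P)=3$ otherwise. If (3) holds and $\mathrm{ITT}>0$, then*
$$\left[\mathrm{ITT},\ \frac{\mathrm{ITT}}{2L}\right]\subset\Theta_1(P)\subset\left[\mathrm{ITT},\ \frac{\mathrm{ITT}}{L}\right].$$
*For every such $L$ there are data for which the first inclusion is an equality, although every chain from $z_-$ to $z_+$, taken alone, has identified set $[\mathrm{ITT},\mathrm{ITT}/L]$.*

## 4 Inference

Theorem 4 reduces inference on $M(P)$, up to one level, to inference on $L$. Let $\mathbf Z$ be finite. Let $\mathbf G$ consist of the zero vector and the vectors in $\{-1,0,1\}^{\mathbf Z}$ whose nonzero entries lie on a chain and read $-1,1,\dots,-1,1$ in increasing order. Then
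$$L=\int\max_{g\in\mathbf G}\sum_z g_zf_z(x)\,d\mu(x). \tag{4}$$

Condition on the instrument values, and suppose that there are $2n_z$ independent observations from each $P_z$. Split them in half and fix a finite partition of $\mathbf X$. On each cell $C$, let $\hat g$ maximize $\sum_zg_z\hat P_z(C)$ over $\mathbf G$, where $\hat P_z$ is the empirical distribution of the first half. From the second half $(X_{z,i})$, compute
$$\hat L=\sum_z\frac1{n_z}\sum_{i=1}^{n_z}\hat g_z(X_{z,i})-\Big(2\log(1/\alpha)\sum_z\frac1{n_z}\Big)^{1/2},\qquad \hat M=1+\lceil\max\{\hat L,0\}\rceil .$$

**Theorem 8.** *(i) For every $P$ and all sample sizes, $\Pr(\hat M\le M(P))\ge1-\alpha$.*

*(ii) Let $\min_zn_z\to\infty$. Suppose that the partitions are nested, generate the Borel sets, and have $o(\min_zn_z)$ cells. Then $\hat L\to L$ in probability. If the instrument is ordered, $\Pr(\hat M\ge M(P)-1)\to1$.*

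## 5 Numerical examples

The following two examples also supply the sharpness claims in Section 3.

**Example A.** Let $\mathbf Z=\{0,\dots,K\}$ and $X=Y$. Given $Z=z$, let $Y=z$ with probability $\varepsilon$ and $Y=-1$ otherwise. Then $L=\mathrm{ITT}=K\varepsilon$. The Appendix shows that every representation satisfies
$$E[(N-1)^+]\ge(K-1)\varepsilon. \tag{5}$$
For $K\ge2$ this excludes a binary treatment, however small $\varepsilon$ is. For $m\ge2$, the inequality $(N-1)^+\le(1-1/m)N$ gives
$$E[N]\ge\frac m{m-1}(K-1)\varepsilon. \tag{6}$$

Equality in (6) is attainable when $K\ge2$, $m-1$ divides $K-1$, and $L\le m-1$. Cut $\{1,\dots,K-1\}$ into consecutive blocks of size $m-1$, and add $0$ to the first block and $K$ to the last. To each block assign a group of mass $\varepsilon$ whose outcome is $z$ on the block and $-1$ elsewhere. Each group climbs $m$ steps, and everyone else stays at $-1$.

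Table 1 reports the resulting sets. Assuming a binary treatment and using only the two extreme instrument values would give $[0.65,13]$.

| Levels $m+1$ | Smallest $E[N]$ | Identified set | Inner set in Theorem 5 |
|---|---|---|---|
| 2 | none | empty | not applicable |
| 3 | 1.20 | [0.325, 0.542] | [0.325, 0.500] |
| 4 | 0.90 | [0.217, 0.722] | [0.217, 0.667] |
| 8 | 0.70 | [0.093, 0.929] | [0.093, 0.857] |
| 14 | 0.65 | [0.050, 1.000] | [0.050, 0.923] |

*Table 1: Average causal response in Example A with $K=13$ and $\varepsilon=0.05$.*

**Example B.** Fix $q\ge2$ and $\lambda\in(0,1]$. The vector $X=(Y,T)$ takes the value $o=(0,0)$ or a value in
$$I=\{(i,0):1\le i\le q\}\quad\text{or}\quad F=\{(i+1,1):1\le i\le q\}.$$
For a $q$-element set $S\subset I\cup F$, let $P^S$ put mass $1-\lambda$ on $o$ and $\lambda/q$ on each point of $S$. Take $\mathbf Z=\{0,\dots,J\}^2$ with $J+1=\binom{2q}q$. Assign the distributions $P^S$, one each, to the points whose coordinates sum to $J$. Assign $P^I$ to the points below this diagonal and $P^F$ to those above it.

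The probability of every point is monotone in $z$, so (3) holds and $L=\mathrm{ITT}=\lambda$. The Wald estimand between the corners is $1$, and each chain between them gives the identified set $[\lambda,1]$. For $\lambda\le1/2$ the whole grid gives $[\lambda,1/2]$. In particular, the local average treatment effect is point identified at $\lambda=1/2$.

## 6 Conclusion

With an ordered instrument, one number determines to within one how many levels an unobserved treatment must have. With multiple instruments, the corresponding number bounds the levels when it is below one and gives no bound when it equals one.

Two gaps of one level remain. Outside Corollary 7 and the finite linear program, I do not have a general criterion for which value in Theorem 4 applies. For $L>1/2$, I do not know whether the worst case in Theorem 6 is $r(L)+1$ or $r(L)+2$. It would also be useful to learn how the count changes under restrictions, such as monotone treatment response, that the exchange argument does not preserve.

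## Appendix: Proofs

### Proof of Lemma 2

It suffices to treat a finite partially ordered $\mathbf Z$ with definition (2), since (1) is a supremum over finite chains. Define the measures
$$a_z(B)=\sum_{t=1}^m\Pr(X_t\in B,\ T^*_{z_-}<t\le T^*_z),\qquad b_z(B)=\sum_{t=1}^m\Pr(X_{t-1}\in B,\ T^*_{z_-}<t\le T^*_z).$$
Telescoping gives $P_z=P_{z_-}+a_z-b_z$. Both $a_z$ and $b_z$ are nondecreasing in $z$, and both have mass $E[N]$ at $z_+$. Enlarge $\mu$ to dominate them, which does not change $L$. Summing along any chain gives $V\le d(a_{z_+}+b_{z_+})/d\mu$ a.e. Hence $L\le E[N]\le m$.

If $m=1$, then $a_{z_+}\le P_{z_+}$ and $b_{z_+}\le P_{z_-}$, which gives (3). ∎

### Proof of Lemma 3

**Step 1: Parametrization by length.** Let $\ell(z)$ be the length (1) restricted to instrument values up to $z$. Then $\ell$ is nondecreasing, $\ell(z_-)=0$, $\ell(z_+)=L$, and $TV(P_z,P_{z'})\le|\ell(z)-\ell(z')|$. So $Q_{\ell(z)}=P_z$ defines a 1-Lipschitz map on $\ell(\mathbf Z)$. Extend it to the closure by completeness, and linearly across the gaps. This gives probability measures $(Q_s)_{s\in[0,L]}$ with $TV(Q_s,Q_{s'})\le|s-s'|$.

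A *type with $n$ steps* is a list $\omega=(s_1,\dots,s_n;x_0,\dots,x_n)$ with thresholds $0<s_1\le\dots\le s_n\le L$ and values $x_k\in\mathbf X$. Repeated values are allowed. Put
$$N(\omega)=n,\qquad t_\omega(s)=\#\{k:s_k\le s\},\qquad x_\omega(s)=x_{t_\omega(s)}.$$
Call a distribution over types *admissible* if $x_\omega(s)\sim Q_s$ for every $s$. An admissible distribution with $N\le m$ a.s. yields a representation with $m+1$ levels and the same $N$, through $T^*_z=t_\omega(\ell(z))$ and $X_t=x_{\min\{t,N\}}$.

**Step 2: An admissible distribution with $E[N]\le L$.** By the Borel isomorphism theorem, $\mathbf X$ has a compact metrizable topology with the same Borel sets. Temporarily allow thresholds equal to $0$, so that the types with $n$ steps form a compact space. Give the set of all types the disjoint union topology.

For each $i$, glue maximal couplings of consecutive members of $Q_0,Q_{L/i},\dots,Q_L$ into a Markov chain. Recording its changes gives a distribution $\pi_i$ over types with $E[N]\le L$. By Markov's inequality the sequence is tight. Let $\pi$ be a weak limit point. Since $N$ is continuous and nonnegative, $E_\pi[N]\le L$.

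For all but countably many $s$, $\pi$-almost no type has a threshold at $s$. For these $s$, the map $\omega\mapsto x_\omega(s)$ is continuous $\pi$-a.e. Its law under $\pi_i$ is within $L/i$ of $Q_s$, so its law under $\pi$ is $Q_s$.

Paths are right-continuous step functions and $Q_s$ is continuous in total variation. Hence $x_\omega(s)\sim Q_s$ for every $s<L$, and the left limit at $L$ has law $Q_L$. Delete thresholds at $0$ with the values preceding them, and thresholds at $L$ with the values following them. The result $\rho_0$ is admissible and has $E[N]\le L$.

**Step 3: Exchanging two types.** Let $\omega$ have $a>m$ steps and values $x_k$. Let $\omega'$ have $b<m$ steps and values $x'_k$. Merge their thresholds into a list $c_1\le\dots\le c_{a+b}$, keeping the order within each type and breaking ties in favor of $\omega$. Let $p_i$ and $p'_i=i-p_i$ count how many of the first $i$ entries come from $\omega$ and from $\omega'$.

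For $1\le i\le a+b$, define a type $\eta_i$ as follows. Its thresholds are those of $\omega$ before position $i$, then $c_i$, then those of $\omega'$ after position $i$. Its values are
$$x_0,\dots,x_{p_{i-1}},\ x'_{p'_i},\dots,x'_b .$$
Its path equals $x_\omega(s)$ for $s<c_i$ and $x_{\omega'}(s)$ for $s\ge c_i$. Define $\eta'_i$ from the same list with the roles of the two types reversed. At every $s$, the pair $(x_{\eta_i}(s),x_{\eta'_i}(s))$ is a permutation of $(x_\omega(s),x_{\omega'}(s))$. Moreover,
$$N(\eta_i)=p_{i-1}+1+b-p'_i,\qquad N(\eta_i)+N(\eta'_i)=a+b+1 .$$

Now $N(\eta_1)\le b+1\le m$, $N(\eta_{a+b})\ge a>m$, and $N(\eta_{i+1})\le N(\eta_i)+1$. So the first $i$ with $N(\eta_i)\ge m$ has $N(\eta_i)=m$. Let $(\eta,\eta')$ be the pair at this index. It is a Borel function of $(\omega,\omega')$.

**Step 4: Iteration.** Given an admissible $\rho_j$ with finite $E[N]$, put
$$\delta_j=\min\{\rho_j(N>m),\ \rho_j(N<m)\}.$$
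If $\delta_j=0$, set $\rho_{j+1}=\rho_j$. Otherwise draw $\omega$ from $\rho_j(\cdot\mid N>m)$ and, independently, $\omega'$ from $\rho_j(\cdot\mid N<m)$. Apply Step 3 and set
$$\rho_{j+1}=\rho_j+\delta_j\big(\mathrm{Law}(\eta)+\mathrm{Law}(\eta')-\mathrm{Law}(\omega)-\mathrm{Law}(\omega')\big).$$
This is a probability measure by the choice of $\delta_j$. By Step 3 it is admissible, and
$$E_{\rho_{j+1}}[N]=E_{\rho_j}[N]+\delta_j,\qquad \rho_{j+1}(N=m)\ge\rho_j(N=m)+\delta_j .$$
The second relation gives $\delta:=\sum_j\delta_j\le1$. Since $TV(\rho_j,\rho_{j+1})\le2\delta_j$, the sequence converges in total variation to an admissible $\rho$. By lower semicontinuity of the expectation,
$$E_\rho[N]\le L+\delta\le m,\qquad \rho(N=m)\ge\delta .$$

Because $\delta_j\to0$, one of $\rho(N>m)$ and $\rho(N<m)$ is zero. If the first were positive, the second would be zero and $E_\rho[N]>m$, a contradiction. So $N\le m$ a.s.

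Finally, $m\delta\le E_\rho[N]\le L+\delta$. Hence $\delta\le L/(m-1)$ and $E_\rho[N]\le mL/(m-1)$. ∎

### Proof of Theorem 4

The bounds follow from Lemma 2 and from Lemma 3 with $m=\lceil L\rceil+1$.

For attainment, use Example A with $\varepsilon=L/K$. If $K=\lceil L\rceil$, let a group of mass $\varepsilon$ have $T^*_z=z$ and $Y_t=t$, and let the others stay at level $0$ with outcome $-1$. This representation has $\lceil L\rceil+1$ levels and $E[N]=L$.

Next I prove (5). In any representation, $Y_{T^*_z}\in\{-1,z\}$ for all $z$ almost surely. Let $H$ count the $z\in\{1,\dots,K-1\}$ with $Y_{T^*_z}=z$. The outcome at such a $z$ differs from the outcome at every other instrument value, so its level does too. These $H$ levels are distinct and lie strictly between $T^*_0$ and $T^*_K$. Thus $H\le(N-1)^+$, and $E[H]=(K-1)\varepsilon$ gives (5).

With $\lceil L\rceil+1$ levels, (5) requires $L(1-1/K)\le\lceil L\rceil-1$. This fails for large $K$, and then $M(P)=\lceil L\rceil+2$. ∎

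### Proof of Theorem 5

Consider the values of $E[N]$ over representations with $m+1$ levels. They form an interval, because a mixture of representations is a representation.

If this interval is nonempty, it contains $m$. To see this, relabel each individual's levels so that $T^*_{z_-}=0$. If her level at $z_+$ is then below $m$, move it to $m$ and let $X_m$ be her former value at $z_+$. This preserves monotonicity and all observables. Both facts also hold for a partially ordered $\mathbf Z$.

The inclusions now follow from $\theta=\mathrm{ITT}/E[N]$ and Lemmas 2 and 3. Example A with $K=\lceil L\rceil$ has a representation with $E[N]=L$, so the second inclusion can be an equality. For general $K\ge2$, (6) gives
$$\sup\Theta_m(P)\le\frac K{K-1}\Big(1-\frac1m\Big)\frac{\mathrm{ITT}}L .$$
Letting $K\to\infty$ with $K\varepsilon=L$ shows that the constant is optimal. ∎

### Proof of Theorem 6

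**Part (i), Step 1: Decomposition.** Let $v_z(x)$ be the maximum of $\sum_j(f_{z_{j-1}}(x)-f_{z_j}(x))^+$ over chains from $z_-$ to $z$. Put $w_z=f_z+v_z$. Then $w_z-f_-$ is the maximum of $\sum_j(f_{z_j}-f_{z_{j-1}})^+$ over the same chains, and the same chain attains both maxima.

Chains can be extended, so $v_z$ and $w_z$ are nondecreasing in $z$. Writing $v_\pm,w_\pm$ for their values at $z_\pm$, we have $v_-=0$, $w_-=f_-$, and $V=w_+-w_-+v_+$. Since each $f_z$ integrates to one,
$$\int(w_z-w_-)\,d\mu=\int v_z\,d\mu,\quad\text{and both sides equal $L$ at }z=z_+. \tag{7}$$

Give the set of points $\sigma=(x,h)$ with $0<h\le w_+(x)$ the product of $\mu$ and Lebesgue measure, written $d\sigma$. Its total mass is $1+L$. Define
$$U_\sigma=\{z:h\le w_z(x)\},\qquad D_\sigma=\{z:h>v_z(x)\}.$$
The first is an upper set and the second a lower set. Call $\sigma$ *active at $z$* if $z\in U_\sigma\cap D_\sigma$. Because $w_z-v_z=f_z$, the points active at $z$ have $x$-marginal $P_z$.

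Let $\mathcal U=\{h>w_-(x)\}$ and $\mathcal D=\{h\le v_+(x)\}$, and let $\mathcal C$ be the complement of their union. Both $\mathcal U$ and $\mathcal D$ have mass $L$, so $\mathcal C$ has mass at least $1-L>0$. Note that $U_\sigma=\mathbf Z$ for $\sigma\notin\mathcal U$, and $D_\sigma=\mathbf Z$ for $\sigma\notin\mathcal D$. Points of $\mathcal C$ are therefore active everywhere.

**Step 2: Construction.** A *draw* is a pair $(\sigma,S)$ generated by a fair coin. On heads, $\sigma$ is uniform on $\mathcal U$ and $S=U_\sigma$. On tails, $\sigma$ is uniform on $\mathcal D$ and $S=D_\sigma$. By (7), for every $z$,
$$\Pr(z\in S)=\frac1{2L}\int(w_z-w_-+v_+-v_z)\,d\mu=\frac12. \tag{8}$$

Write $r=r(L)$, so that $L\le1-2^{-r}$. Give each individual the following independent objects:

- $r$ draws $(\sigma_j,S_j)$, with $\sigma_j=(x_j,h_j)$;
- a default value $x^\circ$, the first coordinate of a uniform point of $\mathcal C$;
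- Bernoulli variables $\xi$ and $\zeta$ with means $L/(1-2^{-r})$ and $1-2^{-r}$.

Define $W_z$ as follows. Suppose that $\xi=1$ and that $j$ is the first index with $z\in S_j$. Set $W_z=x_j$ if either

(a) $\sigma_j\notin\mathcal U\cap\mathcal D$, or

(b) $j=1$, $\sigma_1\in\mathcal U\cap\mathcal D$, $\sigma_1$ is active at $z$, and $\zeta=1$.

In every other case, including $\xi=0$ or no such index, set $W_z=x^\circ$.

**Step 3: $W_z$ has distribution $P_z$.** Fix a side of the coin, and a point $\sigma$ available on that side whose set contains $z$. Consider the event that $\xi=1$, that $j$ is the first index with $z\in S_j$, and that draw $j$ has this side and this point. By (8), its density with respect to $d\sigma$ is
$$\frac L{1-2^{-r}}\cdot2^{-(j-1)}\cdot\frac1{2L}=\frac{2^{-j}}{1-2^{-r}} .$$

A point in exactly one of $\mathcal U$ and $\mathcal D$ is available on one side, and its set contains $z$ exactly when it is active at $z$. Summing over $j=1,\dots,r$ shows that rule (a) selects such active points with density one.

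An active point of $\mathcal U\cap\mathcal D$ is available on both sides. Rule (b) selects it with density
$$2\cdot\frac{2^{-1}}{1-2^{-r}}\cdot(1-2^{-r})=1.$$

The two rules thus reproduce exactly the active points outside $\mathcal C$. The default is used with the remaining probability, which is the mass of $\mathcal C$, and this event is independent of $x^\circ$. Hence $W_z\sim P_z$.

**Step 4: Counting levels.** Put $\tau(z)=0$ if $\xi=0$ or no $S_j$ contains $z$. Otherwise, with $j$ the first index as above, put $\tau(z)=1/j$ if draw $j$ is heads and $\tau(z)=-1/j$ if it is tails. As an exception, double this value when $j=1$ and $\sigma_1$ is inactive at $z$. For each individual, $\tau$ takes at most $r+2$ values, and $W_z$ depends on $z$ only through $\tau(z)$.

To check monotonicity, let $\xi=1$ and $z\le z'$. Let $j$ be the first index whose set contains $z$ or $z'$. If there is none, both values of $\tau$ are zero. Suppose that draw $j$ is heads, so that $S_j$ is an upper set and contains $z'$.

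- If $z\notin S_j$, then $\tau(z)<1/j\le\tau(z')$.
- If $z\in S_j$, the two values agree before doubling. If $\tau(z)$ is doubled, then $z\notin D_{\sigma_1}$. Hence $z'\notin D_{\sigma_1}$, and $\tau(z')$ is doubled too.

The case of tails is symmetric.

Let $T^*_z$ be the number of values of $\tau$ below $\tau(z)$. Let $X_t$ be the value of $W$ at level $t$, with $x^\circ$ at unused levels. This is a representation with $r+2$ levels.

Since $V=2v_++f_+-f_-$, condition (3) says that $v_+\le w_-$ a.e. Then $\mathcal U\cap\mathcal D$ is null, doubling almost never occurs, and $r+1$ levels suffice.

**Part (ii).** Consider a representation of Example B with $k\le q$ levels, and put $A=\{X_0,\dots,X_{k-1}\}$. Almost surely, $A$ meets $S\cup\{o\}$ for every $q$-element set $S\subset I\cup F$. Some such $S$ avoids $A$, because $2q-k\ge q$. Hence $o\in A$, and $A$ has at most $k-1$ points in $I\cup F$.

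For each $S$ we have $\lambda=P^S(S)\le\Pr(A\cap S\ne\emptyset)$. Averaging over a uniformly chosen $S$ gives
$$1-\lambda\ge\prod_{i=0}^{k-2}\frac{q-i}{2q-i}.$$
For $\lambda=1$ this is impossible, so $M(P)>q$. For $\lambda<1$ and $k=r(\lambda)$, the product tends to $2^{-(k-1)}>1-\lambda$ as $q\to\infty$. So $M(P)\ge r(\lambda)+1$ for large $q$.

Finally, a chain contains at most one diagonal point. Let $S$ be its set, or any $S$ if there is none. Since $|I\setminus S|=|F\cap S|$, there is a bijection from $I$ to $F$ that maps $I\setminus S$ onto $F\cap S$. Give each matched pair $(X_0,X_1)$ mass $\lambda/q$. Pairs starting in $I\setminus S$ take the treatment on and above the diagonal, and the others take it only above. The remaining mass is never treated and has $X_0=o$. This reproduces the data on the chain, with $T=T^*$. ∎

### Proof of Corollary 7

Here $r(L)=1$. The value of $M(P)$ follows from Theorem 6 (i), Lemma 2, and the necessity of (3). Under (3), the construction above has two levels and $E[N]\le\Pr(\xi=1)=2L$. The inclusions follow as in the proof of Theorem 5.

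Now take any two-level representation of Example B with $\lambda=L$. As shown above, $A=\{X_0,X_1\}$ has at most one point other than $o$. An individual with $N=0$ has the value $o$ throughout, since $P^I$ and $P^F$ share no other point. So $\lambda\le\Pr(N=1,\ A\cap S\neq\emptyset)$ for every $S$. Averaging over $S$ gives $\lambda\le E[N]/2$, and the first inclusion is an equality.

On a chain from $z_-$ to $z_+$, the length is $\lambda$ and the matching above has $E[N]=\lambda$. The identified set for the chain is therefore $[\mathrm{ITT},\mathrm{ITT}/L]$. ∎

### Proof of Theorem 8

Merging consecutive rises along a chain shows that $w_+-w_-=\max_{g\in\mathbf G}\sum_zg_zf_z$. So (4) follows from (7).

(i) Condition on the first half of the sample. The first term of $\hat L$ is a sum of independent variables with ranges of length $2/n_z$. By (4), its mean $\tilde L$ is at most $L$. Hoeffding's inequality gives $\Pr(\hat L>L)\le\alpha$, and Lemma 2 gives $M(P)\ge1+\lceil L\rceil$.

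(ii) Let $L'=\sum_C\max_{g\in\mathbf G}\sum_zg_zP_z(C)$. This is (4) with each $f_z$ replaced by its $\mu$-average on the cells. These averages converge to $f_z$ in $L^1(\mu)$ by martingale convergence, so $L'\to L$. By the choice of $\hat g$,
$$L'-2\sum_z\sum_C|\hat P_z(C)-P_z(C)|\le\tilde L\le L .$$
With $c$ cells, the double sum has expectation at most $\sum_z(c/n_z)^{1/2}$, which tends to zero. The conditional variance of $\hat L$ and the subtracted term also tend to zero. Hence $\hat L\to L$ in probability.

Since $L>\lceil L\rceil-1$, we have $\hat M\ge\lceil L\rceil+1$ with probability tending to one. For an ordered instrument, this is at least $M(P)-1$ by Theorem 4. ∎

## References

Abedi, E., Z. Li and T. Schultz (2022). Absolutely continuous and BV-curves in 1-Wasserstein spaces. arXiv:2209.04268.

Acerenza, S. (2021). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. arXiv:2110.06285.

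Aggarwal, A., B. Schieber and T. Tokuyama (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry* 12.

Andresen, M. E. and M. Huber (2021). Instrument-based estimation with binarised treatments: issues and tests for the exclusion restriction. *Econometrics Journal* 24.

Angel, O. and Y. Spinka (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Angrist, J. D. and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association* 90.

Ban, K., D. Kédagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358.

Buchheim, C. and M. Hügging (2023). The polytope of binary sequences with bounded variation. *Discrete Optimization* 48.

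Goff, L. (2024). A vector monotonicity assumption for multiple instruments. *Journal of Econometrics* 241.

Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.

Jiang, Z. and P. Ding (2020). Measurement errors in the binary instrumental variable model. *Biometrika* 107.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Kleinberg, J. and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49.

Kwon, S. and J. Roth (2024). Testing mechanisms. arXiv:2404.11739.

Marshall, J. (2016). Coarsening bias: how coarse treatment measurement upwardly biases instrumental variable estimates. *Political Analysis* 24.

Miranda, R. E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.

Mogstad, M., A. Torgovitsky and C. R. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111.

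Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics* 238.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9. arXiv:1511.04162.

Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). arXiv:math/9912225.
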